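# Proximal Gradient Dynamics and Feedback Control with Constraints That Are Never Active

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional–integral proximal gradient dynamics (PI–PGD) of Centorrino, Rossi, Bullo and Russo handle nonlinear inequality constraints through slack variables. This paper asks whether convex constraints that hold strictly at all times can prevent these dynamics from converging. First, when no other constraint is present, we show that they can if and only if $k_i>\gamma k_p^2$, where $k_p,k_i$ are the gains and $\gamma$ is the proximal parameter. Then we show that no tuning is safe once an affine equality is present: a single never-active inequality can create a periodic orbit in a strongly convex problem. Moreover, with two equalities and three such inequalities, every diffeomorphism of a compact manifold occurs as the return map on an exponentially attracting invariant manifold. The failure can therefore be chaotic, and it persists under perturbation and discretization.

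## 1 Introduction

Our subject is the composite optimization problem

$$
\min_{x\in\mathbb R^n} f(x)+g(x)\quad\text{s.t.}\quad Ax=b,\qquad q(x)\le 0. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^n\to\mathbb R^r$ have locally Lipschitz derivatives, and $g$ is closed, convex and proper.

Centorrino, Rossi, Bullo and Russo [1] view the proximal gradient flow as a plant whose inputs, the multipliers, come from a PI controller. Without inequalities, they prove global convergence when $f$ is strongly convex and $L$-smooth, $A$ has full row rank, $k_p=k_i$ and $\gamma\le1/L$ [1, Theorem 3]. For inequalities they propose, without a convergence claim, to apply the same controller to $q(x)+s=0$ and to keep $s\ge0$ through the proximal step [1, Remark 2].

This reformulation preserves the minimizers. However, the controller now reacts to every constraint, including those far from their boundary. We therefore ask:

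*Can convex constraints that are never active prevent the PI–PGD from converging?*

*Literature review:* Primal–dual flows go back to [2], and PI control of multipliers is developed in [3]. The usual guarantees for nonlinear convex inequalities concern controllers that keep the multipliers nonnegative. The augmented primal–dual flow is semi-globally exponentially stable under standard assumptions [4], and the anti-windup PI controller of [5] converges on smooth convex programs for all gains. The Fischer–Burmeister controller of [6] leaves a zero multiplier at zero while its constraint holds strictly.

The closest negative result we know is [4, Section 5], where an inactive affine inequality rules out a global exponential rate, although all solutions still converge. The slack-related failure of interior-point methods in [7] concerns a nonconvex problem.

We borrow three ideas. Adding a squared multiplier term to the augmented Lagrangian to obtain a merit function goes back to [8]. Prescribing a cycle and then interpolating convex data is the method used in [9] for the heavy-ball iteration. Realizing arbitrary dynamics through the Nash embedding theorem is Tao's method for potential wells [10].

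*Contributions:* We answer the question for every tuning $(\gamma,k_p,k_i)$.

1. Without equality constraints, never-active constraints are harmless exactly when $k_i\le\gamma k_p^2$. Sufficiency needs no convexity of $f$ or $q$ (Theorem 3). Necessity holds already for minimizing $\|x\|^2$ over five ellipsoids in $\mathbb R^4$ (Theorem 4).
2. With one affine equality, one strongly convex never-active inequality can create a periodic orbit, whatever the tuning (Theorem 5).
3. For every tuning, the attractor can be the suspension of any prescribed diffeomorphism (Theorem 6). Convergence then fails on an open set of initial conditions, also for the forward Euler method (Corollary 1).

The obstruction is shared by every controller with a nonzero linear response to inactive constraints (Remark 2).

## 2 Mathematical Preliminaries

Norms are Euclidean, inequalities between vectors hold entry by entry, and $\mathbf 1$ is the vector of ones. We call a function *$L$-smooth* if its gradient is globally Lipschitz.

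**Complex notation.** We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. Two real constraints form one complex constraint $Q$, with complex multiplier $\Lambda$. Their contribution to the Lagrangian is $\operatorname{Re}(\bar\Lambda Q)$, whose gradient in a complex variable $z$ is

$$
\bar\Lambda\,\partial_{\bar z}Q+\Lambda\,\overline{\partial_zQ}. \tag{2}
$$

**Suspensions and embeddings.** Manifolds are smooth and have no boundary. Let $\varphi$ be a smooth diffeomorphism of a compact manifold $\mathcal N$. Let $\mathcal M$ be the quotient of $\mathcal N\times\mathbb R$ by $(u,\vartheta+2\pi)\sim(\varphi(u),\vartheta)$. The *suspension* of $\varphi$ is the flow of $X=\partial_\vartheta$ on $\mathcal M$. Its return map to $\{\vartheta=0\}$ is $\varphi$.

**Theorem 1 (Isometric embedding [11]).** *Every compact Riemannian manifold has a smooth isometric embedding in some $\mathbb R^d$.*

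The image can be placed on a sphere centered at the origin. To do so, replace each coordinate $u_l$ by $\rho e^{\mathrm iu_l/\rho}$ with $\rho$ large.

**Theorem 2 (Convex extension [12]).** *Let $E\subset\mathbb R^n$, $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$. Suppose that for some $c>0$,*

$$
F(x')-F(x)-G(x)^\top(x'-x)\ge c\,\|G(x')-G(x)\|^2\qquad\text{for all }x,x'\in E.
$$

*Then some convex $L$-smooth function on $\mathbb R^n$ has values $F$ and gradients $G$ on $E$.*

## 3 Inequality-Constrained Optimization via Slack Variables

For $\gamma,k_p,k_i>0$, the PI–PGD of [1, Remark 2] for problem (1) are

$$
\begin{cases}
\dot x=-x+\operatorname{prox}_{\gamma g}\big(x-\gamma(\nabla f(x)+A^\top\mu+Dq(x)^\top\lambda)\big),\\
\dot s=-s+\operatorname{ReLU}(s-\gamma\lambda),\\
\dot\mu=k_pA\dot x+k_i(Ax-b),\\
\dot\lambda=k_p\dot y+k_iy,\qquad y:=q(x)+s.
\end{cases} \tag{3}
$$

The controller has transfer function $\Pi(\sigma)=k_p+k_i/\sigma$. The integral state $\nu:=\lambda-k_py$ satisfies $\dot\nu=k_iy$.

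**Definition 1 (Dormant states).** A state is *dormant* if $q(x)<0$, $s>0$ and $s>\gamma\lambda$. A solution is dormant if all its states are.

At a dormant state the inequalities hold strictly and the ReLU does not clip, so $\dot s=-\gamma\lambda$. The *unclipped system* is (3) with this slack equation imposed at all states. It is invariant under the substitutions

$$
(q,s,\lambda)\mapsto(Oq-M\mathbf 1,\ Os+M\mathbf 1,\ O\lambda),\qquad O^\top O=I,\quad M\in\mathbb R. \tag{4}
$$

**Lemma 1 (Response to a dormant constraint).** *In the unclipped system, let $w=q_j(x)$ and $\xi=(s_j,\nu_j)$. Then*

$$
\dot\xi=\mathsf A\xi+\mathsf Bw,\quad \lambda_j=\mathsf C\xi+k_pw,\qquad
\mathsf A=\begin{bmatrix}-\gamma k_p&-\gamma\\k_i&0\end{bmatrix},\quad
\mathsf B=\begin{bmatrix}-\gamma k_p\\k_i\end{bmatrix},\quad
\mathsf C=\begin{bmatrix}k_p&1\end{bmatrix}.
$$

*The matrix $\mathsf A$ is Hurwitz, and the transfer function from $w$ to $\lambda_j$ satisfies*

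$$
T(\sigma)=\frac{\sigma(k_p\sigma+k_i)}{\sigma^2+\gamma k_p\sigma+\gamma k_i},\qquad
T(\mathrm i\omega)=\frac{k_p\omega^4+\mathrm i\omega\big(\gamma k_i^2-(k_i-\gamma k_p^2)\omega^2\big)}{(\gamma k_i-\omega^2)^2+\gamma^2k_p^2\omega^2}. \tag{5}
$$

*Moreover, $\mathcal E(\xi)=s_j^2/(2\gamma)+\nu_j^2/(2k_i)$ satisfies $\dot{\mathcal E}\le\lambda_jw$.*

*Proof.* Substituting $\lambda_j=\nu_j+k_p(w+s_j)$ into $\dot s_j=-\gamma\lambda_j$ gives the state equations. In the Laplace domain $\lambda_j=\Pi(\sigma)(w-\gamma\lambda_j/\sigma)$, which gives (5). Finally, $\dot{\mathcal E}=-s_j\lambda_j+\nu_jy_j=\lambda_jw-k_py_j^2$. ∎

At low frequency $T(\sigma)\approx\sigma/\gamma$. A slowly decreasing constraint thus receives a negative multiplier, and its convexity works against the method. The next lemma exploits this.

**Lemma 2 (Making the constraints convex).** *Let $Q:\mathbb R^n\to\mathbb R^{r-1}$ be $C^\infty$ with bounded second derivatives, and let $\psi(x)=\frac12(\|x\|^2-R^2)$. There is $\kappa>0$, depending only on $Q$, with the following property. Given a compact set of states of the unclipped system with constraint map $(Q,\kappa\psi)$, some substitution (4) makes all these states dormant and produces a map $q$ with strongly convex, $L$-smooth components and $q(0)<0$.*

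*Proof.* Take $O$ with last column $\mathbf 1/\sqrt r$. Each component of $O(Q,\kappa\psi)$ has Hessian $(\kappa/\sqrt r)I$ plus a matrix bounded independently of $\kappa$. Choose $\kappa$ large, and then $M$ large. ∎

Dormancy is an open condition, so (3) agrees with the unclipped system near the resulting compact set.

## 4 Convergence with Dormant Constraints

We first treat problems without equality constraints. Write $\Phi=f+g$.

**Theorem 3 (Convergence below the threshold).** *Suppose there are no equality constraints, $\Phi$ has bounded sublevel sets, $x(0)\in\operatorname{dom}g$, and*

$$
k_i\le\gamma k_p^2. \tag{6}
$$

*(i) Every dormant solution of (3) is bounded and satisfies $\lambda(t)\to0$ and $y(t)\to0$. Every limit point $\bar x$ of $x(t)$ satisfies $0\in\nabla f(\bar x)+\partial g(\bar x)$. In particular, $x(t)$ converges to the minimizer if $f$ is strongly convex.*

*(ii) Define*

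$$
V_0=\Phi(x(0))+\frac{\|\lambda(0)\|^2+\|\nu(0)\|^2}{2k_p},\qquad \rho=\sqrt{2k_p(V_0-\min\Phi)}.
$$

*If $q<-(\gamma+2/k_p)\rho\,\mathbf 1$ on $\{\Phi\le V_0\}$, then the solution is dormant.*

*Proof.* Consider any solution of the unclipped system, and put $u=x+\dot x$. By the definition of the proximal operator,

$$
v:=-\dot x/\gamma-\nabla f(x)-Dq(x)^\top\lambda\in\partial g(u).
$$

Since $u$ and $v$ are continuous in time, so is $g(u)$. Let $\Gamma$ solve $\dot\Gamma=g(u)-\Gamma$ with $\Gamma(0)=g(x(0))$. Applying Jensen's inequality to $x(t)=e^{-t}x(0)+\int_0^te^{\tau-t}u(\tau)\,d\tau$ gives $\Gamma\ge g(x)$. Hence $\dot\Gamma\le g(u)-g(x)\le v^\top\dot x$. Because $Dq(x)\dot x=\dot y+\gamma\lambda$, we obtain

$$
\frac d{dt}\big(f(x)+\Gamma\big)\le-\frac1\gamma\|\dot x\|^2-\lambda^\top\dot y-\gamma\|\lambda\|^2 .
$$

On the other hand, $y=(\lambda-\nu)/k_p$ gives

$$
\frac d{dt}\frac{\|\lambda\|^2+\|\nu\|^2}{2k_p}
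=\lambda^\top\dot y+\frac{k_i}{k_p}(\lambda+\nu)^\top y
=\lambda^\top\dot y+\frac{k_i}{k_p^2}\big(\|\lambda\|^2-\|\nu\|^2\big).
$$

Therefore $V=f(x)+\Gamma+(\|\lambda\|^2+\|\nu\|^2)/(2k_p)$ satisfies

$$
\dot V\le-\frac1\gamma\|\dot x\|^2-\Big(\gamma-\frac{k_i}{k_p^2}\Big)\|\lambda\|^2-\frac{k_i}{k_p^2}\|\nu\|^2 .
$$

Under (6), it follows that $\Phi(x)\le V_0$ and $\|\lambda\|,\|\nu\|\le\rho$. The solution is thus global and bounded, and both it and its derivative are Lipschitz in time.

The functions $\dot x$ and $\nu$ are square integrable, so they tend to zero. Barbalat's lemma then gives $k_iy=\dot\nu\to0$, and so $\lambda\to0$. Every limit point therefore satisfies $\bar x=\operatorname{prox}_{\gamma g}(\bar x-\gamma\nabla f(\bar x))$, which proves (i).

For (ii), we have $|y_j|\le2\rho/k_p$. Hence $s_j=y_j-q_j(x)>\gamma\rho\ge\gamma|\lambda_j|$ at all times. The unclipped solution is thus dormant and solves (3). ∎

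The next result shows that (6) is sharp, and that no gain condition can replace it when equalities are present.

**Theorem 4 (Periodic orbits inside five ellipsoids).** *Let $x=(z_1,z_2)\in\mathbb C^2$, $f=\frac12\|x\|^2$ and $g=0$. In each case below, there are five strongly convex quadratic constraints with $q(0)<0$ for which (3) has a nonconstant dormant periodic solution:*

*(i) $k_i>\gamma k_p^2$, with no equality constraint;*

*(ii) $\gamma,k_p,k_i>0$ arbitrary, with the equality $\beta z_1=0$ for a suitable $\beta>0$.*

*Proof.* Set $\beta=0$ in case (i). For $\phi,\omega>0$ and $a_1,a_2\in\mathbb C$, consider the unclipped system with the complex constraints

$$
Q_1=\phi z_1+a_1(\bar z_1z_2-z_1),\qquad Q_2=\phi z_2+a_2(z_1^2-z_2).
$$

We seek a solution with $z_l=e^{\mathrm il\omega t}$ for $l=1,2$. Along it, $Q_l=\phi z_l$. By Lemma 1, the slack and multiplier equations have a periodic solution with

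$$
\Lambda_l=\phi T(\mathrm il\omega)z_l,\qquad \mu=\beta\,\Pi(\mathrm i\omega)z_1 .
$$

Put $P_l=\bar a_l\phi T(\mathrm il\omega)$. Since $T(\mathrm il\omega)\ne0$, these two numbers can be chosen freely. By (2), the primal equations reduce to

$$
Z_1+\bar P_1-P_1+2P_2=0,\qquad Z_2+P_1-P_2=0,
$$

where

$$
Z_1=1+\frac{\mathrm i\omega}\gamma+\beta^2\Pi(\mathrm i\omega)+\phi^2T(\mathrm i\omega),\qquad
Z_2=1+\frac{2\mathrm i\omega}\gamma+\phi^2T(2\mathrm i\omega).
$$

The choice $P_2=-\frac12\operatorname{Re}Z_1$, $P_1=P_2-Z_2$ solves both equations provided $\operatorname{Im}(Z_1+2Z_2)=0$. This condition reads

$$
\frac{5\omega}\gamma+\phi^2\operatorname{Im}\big(T(\mathrm i\omega)+2T(2\mathrm i\omega)\big)=\frac{\beta^2k_i}\omega. \tag{7}
$$

In case (i), the imaginary part in (7) is negative for large $\omega$ by (5), and (7) determines $\phi$. In case (ii), fix any $\omega$ and take $\phi$ so small that the left side is positive. Then (7) determines $\beta$.

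The orbit lies on the sphere of radius $R=\sqrt2$. It therefore remains a solution if we append the constraint $\kappa\psi$ with zero slack and zero multiplier. Lemma 2 now yields the five quadratic constraints. ∎

**Remark 1 (Redundant constraints).** The margin $M$ in (4) can be arbitrarily large. We may also take $g$ to be the indicator of a ball whose interior contains $x$ and $x+\dot x$ along the orbit. For large $M$, the inequalities then hold strictly on all of $\operatorname{dom}g$, and the orbit is unchanged.

**Remark 2 (Other controllers).** Suppose another controller, applied to each inequality, acts on sufficiently negative constraint values as a linear system. Let its transfer function $T$ be rational, with $T(0)=0$ and $T\not\equiv0$. Choose $\omega$ so that $\mathrm i\omega$ and $2\mathrm i\omega$ are neither zeros nor poles. The proof of case (ii) then applies unchanged. In particular, giving the inequalities their own gains, or the slacks their own step size, does not remove the obstruction.

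## 5 Nonconvergence for Every Tuning

### 5.1 One inequality suffices

**Theorem 5 (One equality and one inequality).** *For all $\gamma,k_p,k_i>0$ there are strongly convex, $L$-smooth functions $f,q:\mathbb R^3\to\mathbb R$ with the following property. For $g=0$ and the equality $x_1=0$, the inequality is strict at the minimizer, and (3) has a nonconstant dormant periodic solution.*

*Proof.* We prescribe a closed curve $x(\theta)$, with $\theta=\omega t$, and interpolate the data. A *jet* along the curve is a pair $(F,G)$ of smooth $2\pi$-periodic functions with $F'=G^\top x'$. Its *gap* is

$$
B(\theta,\tau)=F(\tau)-F(\theta)-G(\theta)^\top\big(x(\tau)-x(\theta)\big).
$$

Let $d$ be the distance on $\mathbb R/2\pi\mathbb Z$. Call the jet, or its gap, *strict on $I$* if $B(\theta,\tau)\ge c\,d(\theta,\tau)^2$ for some $c>0$, all $\theta\in I$ and all $\tau$.

Both $B$ and $\partial_\tau B$ vanish on the diagonal. Hence $B/d^2$ extends continuously to the diagonal and depends continuously on $B\in C^2$. Strictness at a point therefore extends to a neighborhood, and strictness on a compact set survives $C^2$-small changes of the gap.

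**(i) A limiting gap.** For a closed planar curve $\mathsf c$ with $\int_0^{2\pi}\|\mathsf c'\|^2=\pi$, define

$$
B_0(\theta,\tau)=\int_\theta^\tau\big((\sin u-\sin\theta)\sin u-\|\mathsf c'(u)\|^2\big)\,du+\mathsf c'(\theta)^\top\big(\mathsf c(\tau)-\mathsf c(\theta)\big).
$$

We let $\mathsf c$ run once around a circle centered at the origin, and choose its speed so that $B_0$ is strict at $\theta=\pi/4$. The speed determines the radius. Put

$$
P(\tau)=\int_{\pi/4}^\tau\big(\sin u-\sin\tfrac\pi4\big)\sin u\,du,\qquad \tau\in[\pi/4,9\pi/4].
$$

This function increases until $3\pi/4$ and then decreases to $P(\pi)=\frac{3\pi}8-\frac14-\frac1{\sqrt2}>0$. It increases again until $2\pi$ and then decreases to $P(9\pi/4)=\pi$. At both endpoints, $P'=0$ and $P''=\frac12$.

First take a smooth speed supported in $(2\pi,9\pi/4)$ modulo $2\pi$. Then $B_0(\pi/4,\cdot)$ equals $P$ up to $2\pi$ and is at least $P-\pi$ afterwards, so it is strict. Next add a small positive constant to the speed and renormalize. Now $\mathsf c$ is regular, and $B_0$ is strict on a closed arc $I$ around $\pi/4$.

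**(ii) The orbit.** Define

$$
x=\Big(\cos\theta,\ \frac{a\sqrt{\gamma k_i}}\omega\,\mathsf c(\theta)\Big),\qquad
\mu=k_p\cos\theta+\frac{k_i}\omega\sin\theta,\qquad
G_0=-\frac\omega\gamma x'-\mu e_1 .
$$

The equation for $\mu$ holds, and the primal equation becomes $\nabla f+\lambda\nabla q=G_0$. We have

$$
G_0^\top x'=\frac{k_i}\omega\big(\sin^2\theta-a^2\|\mathsf c'\|^2\big)+k_p\sin\theta\cos\theta-\frac\omega\gamma\sin^2\theta .
$$

This has mean zero for $a^2=1-\omega^2/(\gamma k_i)$, so its primitive and $G_0$ form a jet. As $\omega\to0$, the gap of this jet, multiplied by $\omega/k_i$, tends to $B_0$ in $C^2$. Fix $\omega$ so small that the jet is strict on $I$.

**(iii) The multiplier.** Choose a smooth periodic function $\lambda_1$ of mean zero that is negative outside the interior of $I$. The equations

$$
\omega s_1'=-\gamma\lambda_1,\qquad k_p\omega y_1'+k_iy_1=\omega\lambda_1'
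$$

have periodic solutions. Put $w_1=y_1-s_1$.

For $N=(0,\mathsf c)\in\mathbb R^3$, the jet $(0,N)$ is strict everywhere, because its gap is a positive multiple of $\|\mathsf c(\tau)-\mathsf c(\theta)\|^2$. Hence, for large $\kappa_1$, the jet $(w_1,H_1)$ with

$$
H_1=w_1'\,x'/\|x'\|^2+\kappa_1N
$$

is strict everywhere. It stays so under small changes of $a$. Set

$$
(\lambda,s,w,H)=\varepsilon(\lambda_1,s_1,w_1,H_1),\qquad G=G_0-\lambda H .
$$

After changing $a$ by $O(\varepsilon^2)$, the function $G^\top x'=G_0^\top x'-\varepsilon^2\lambda_1w_1'$ has a periodic primitive $F$. For small $\varepsilon>0$, the jet $(F,G)$ is strict on $I$.

**(iv) Interpolation.** Take a smooth $\chi\ge0$ that equals $1$ outside $I$ and vanishes near $\{\lambda\ge0\}$. Replace

$$
G\ \text{ by }\ G+\kappa_2\chi N,\qquad H\ \text{ by }\ H-\kappa_2(\chi/\lambda)N .
$$

The sum $G+\lambda H=G_0$ is unchanged, and neither gap decreases. For large $\kappa_2$, both $(F,G)$ and $(w,H)$ are strict everywhere.

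They remain strict after subtracting the jet of a small positive multiple of $\|x\|^2$. The curve is embedded and the gradients are Lipschitz in $\theta$, so Theorem 2 applies to both jets. Adding the quadratic back gives strongly convex, $L$-smooth functions $f$ and $q$ with jets $(F,G)$ and $(w,H)$.

Thus $(x,s,\mu,\lambda)$ solves the unclipped system. Finally, apply (4) with $O=1$ and $M$ so large that the orbit is dormant and $q<0$ at the minimizer of $f$ on $\{x_1=0\}$. ∎

### 5.2 Arbitrary attractors

Theorems 4 and 5 say nothing about the stability of their orbits. We now construct attracting sets and prescribe the dynamics on them.

**Theorem 6 (Every suspension is an attractor).** *Fix $\gamma,k_p,k_i>0$ and a smooth diffeomorphism $\varphi$ of a compact manifold. There are $n$ and a $C^\infty$ map $q:\mathbb R^n\to\mathbb R^3$, with strongly convex, $L$-smooth components and $q(0)<0$, for which the following holds. The dynamics (3) for*

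$$
\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x_1=x_2=0,\quad q(x)\le0
$$

*have a compact, locally exponentially attracting invariant manifold of dormant states, on which $\|x\|$ is a positive constant. Up to a constant rescaling of time, the flow on this manifold is smoothly conjugate to the suspension of $\varphi$.*

*Proof.* Take $\omega,\phi>0$ and $\ell>1$ from Lemma 3 in the Appendix. We also use the objects $\Omega$, $\eta^\star$ and $J$ defined there.

**(i) The embedding.** Give the suspension manifold $\mathcal M$ a metric in which $X$ is orthogonal to $\ker d\vartheta$ and has squared length $\ell^2-1$. By Theorem 1, there is an isometric embedding $\iota$ into a sphere centered at the origin. Identify $\mathcal M$ with its image in $\mathbb R^n$ under $(e^{\mathrm i\vartheta},\iota)$. The first component adds $d\vartheta^2$ to the metric. Hence, on $\mathcal M$,

$$
z:=x_1+\mathrm ix_2=e^{\mathrm i\vartheta},\qquad \|x\|=R,\qquad \operatorname{grad}\vartheta=X/\ell^2
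$$

for a constant $R>0$. In particular, each position vector $p\in\mathcal M$ is normal to $\mathcal M$ at $p$.

**(ii) The constraints.** In a tubular neighborhood, write $x=p+v$ with $p\in\mathcal M$ and $v$ normal at $p$. Set $\vartheta(x)=\vartheta(p)$. Here $Ax=z$. Let $-\zeta(p)$ be the normal component of $p+A^\top\big(\Pi(\mathrm i\omega)e^{\mathrm i\vartheta}\big)$. For $K>0$, to be chosen below, define

$$
Q(x)=e^{\mathrm i\vartheta}\left(\phi+\frac{\zeta(p)^\top v+\frac K2\|v\|^2}{\phi\,\overline{T(\mathrm i\omega)}}\right).
$$

Cut $Q$ off away from $\mathcal M$ to obtain a compactly supported smooth function. Take $\kappa$ from Lemma 2, and consider the unclipped system with constraints $(Q,\kappa\psi)$.

Let $(\xi,\Lambda)$ be the complex state and multiplier of Lemma 1 for $Q$. Let $(\xi_0,\lambda_0)$ be the real ones for $\kappa\psi$. Introduce the rotating coordinates

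$$
\eta_1=e^{-\mathrm i\vartheta}(\mu-k_pz),\qquad \eta_2=e^{-\mathrm i\vartheta}\xi/\phi .
$$

They satisfy

$$
\dot\eta_1=k_ie^{-\mathrm i\vartheta}z-\mathrm i\dot\vartheta\eta_1,\qquad
\dot\eta_2=\mathsf A\eta_2+\mathsf Be^{-\mathrm i\vartheta}Q/\phi-\mathrm i\dot\vartheta\eta_2. \tag{8}
$$

**(iii) Invariance.** The primal equation is

$$
\dot x=-\gamma\big(x+A^\top\mu+\nabla_x\operatorname{Re}(\bar\Lambda Q)+\kappa\lambda_0x\big).
$$

At $v=0$, its tangential component is

$$
-\frac\gamma{\ell^2}\operatorname{Im}\big(e^{-\mathrm i\vartheta}(\mu+\phi\Lambda)\big)X=\Omega(\eta)X .
$$

Thus, at $v=0$, (8) is the system (9) of the Appendix.

Suppose in addition that $\eta=\eta^\star$ and $\xi_0=0$. Then $\mu=\Pi(\mathrm i\omega)e^{\mathrm i\vartheta}$, $\Lambda=\phi T(\mathrm i\omega)e^{\mathrm i\vartheta}$ and $\lambda_0=0$. The normal component of $\nabla_x\operatorname{Re}(\bar\Lambda Q)$ is $\zeta(p)$, which cancels the other normal terms. Therefore

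$$
\mathcal S=\{v=0,\ \eta=\eta^\star,\ \xi_0=0\}
$$

is invariant. It is a graph over $\mathcal M$ on which $\dot x=\omega X$.

**(iv) Attraction.** Put $\delta=\eta-\eta^\star$, viewed in $\mathbb R^6$. Write $O_m$ for terms of order $m$ in $(v,\delta,\xi_0)$, uniformly in $p$. Their constants may depend on $K$ and $\kappa$, whereas constants in $O(\cdot)$ do not.

Since $\nabla\frac12\|v\|^2=v$, the terms of $\dot x$ that involve $K$ or $\kappa$ sum to

$$
-\gamma Kv-\gamma\kappa\lambda_0p+O_2 .
$$

Both $v$ and $p$ are normal at $p$, and $\vartheta$ is constant on normal fibers. These terms therefore contribute only $O_2$ to $\dot\vartheta$. The value of $Q$ also depends on $K$ only at second order. Using $p^\top v=\psi+O_2$, we obtain

$$
\dot\delta=J\delta+O(\|v\|)+O_2,
$$

$$
\frac d{dt}\frac{\|v\|^2}{2\gamma}=\frac{v^\top\dot x}\gamma
=-K\|v\|^2-\kappa\lambda_0\psi+O\big(\|v\|^2+\|v\|\|\delta\|\big)+O_3 .
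$$

Let $P,P_0\succ0$ solve $PJ+J^\top P=-I$ and $P_0\mathsf A+\mathsf A^\top P_0=-I$. Define

$$
W=\delta^\top P\delta+\frac{\|v\|^2}{2\gamma}+\mathcal E(\xi_0)+\varepsilon\,\xi_0^\top P_0\xi_0 .
$$

Lemma 1 gives $\dot{\mathcal E}\le\kappa\lambda_0\psi$, which cancels the corresponding term above. Hence, for some $c>0$ independent of $K,\kappa,\varepsilon$,

$$
\dot W\le-\|\delta\|^2+c\|\delta\|\|v\|-(K-c)\|v\|^2-\varepsilon\|\xi_0\|^2+\varepsilon c\kappa\|\xi_0\|\|v\|+O_3 .
$$

Choose $K=1+c+c^2/2$, which fixes $Q$ and $\kappa$. Then choose $\varepsilon=(c\kappa)^{-2}$. Young's inequality gives

$$
\dot W\le-\tfrac12\big(\|\delta\|^2+\|v\|^2+\varepsilon\|\xi_0\|^2\big)+O_3 .
$$

So $\dot W\le-c'W$ near $\mathcal S$ for some $c'>0$. Lemma 2 transfers the conclusion to (3). ∎

If $\varphi$ acts on a single point, the attractor is a stable limit cycle. If $\varphi$ is a hyperbolic automorphism of the two-torus, the attractor has positive topological entropy.

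**Corollary 1 (Robustness of the failure).** *For the problem in Theorem 6, there is a compact set of dormant states, with nonempty interior, on which $\|x\|\ge R/2$. This set is forward invariant for (3) and for its forward Euler discretization with any sufficiently small step. The invariance persists under sufficiently $C^1$-small perturbations of $f$ and $q$.*

*Proof.* Take $\{W\le w_0\}$ with $w_0>0$ small. A $C^1$-small change of the data changes the vector field on this set by a uniformly small amount, say at most $\epsilon$. Then $\dot W\le-c'W+C\epsilon$. An Euler step of size $h$ gives $W^+\le(1-c'h)W+Ch(\epsilon+h)$. Both bounds imply invariance when $c'h\le1$ and $C(\epsilon+h)<c'w_0$. ∎

## 6 An Explicit Example

The following instance can be checked by hand. Let $x\in\mathbb C$, $f=\frac12|x|^2$ and $g=0$, with the equality $\sqrt2\,x=0$. Take $\gamma=k_p=k_i=1$. These data meet all hypotheses of [1, Theorem 3], and also condition (6).

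For $w\in\mathbb C$ and $j=0,1,2$, write $[w]_j=\sqrt{2/3}\,\operatorname{Re}(e^{-2\pi\mathrm ij/3}w)$. Then $\sum_j[w]_j=0$ and $\sum_j[w]_j[w']_j=\operatorname{Re}(\bar ww')$. Add the three inequalities

$$
q_j(x)=(3-2|x|^2)[x]_j+2|x|^2+2|x|^4-6\le0 .
$$

They are strongly convex, since $\nabla^2q_j\succeq(4-10|x|+8|x|^2)I\succeq\frac78I$. We claim that (3) has the solution

$$
x=e^{\mathrm it},\qquad \mu=\sqrt2(1-\mathrm i)x,\qquad \lambda_j=[(1+\mathrm i)x]_j,\qquad s_j=2+[(\mathrm i-1)x]_j .
$$

It is dormant, because $q_j=[x]_j-2<-1$, $s_j>0$ and $s_j-\lambda_j=2-2[x]_j>0$. We have $y_j=[\mathrm ix]_j$, and the slack and multiplier equations follow by differentiation. Finally, (2) gives $\sum_j\lambda_j\nabla q_j=(-3+\mathrm i)x$, so the primal equation reads

$$
\dot x=-\big(1+2(1-\mathrm i)+(-3+\mathrm i)\big)x=\mathrm ix .
$$

## 7 Discussions and Conclusions

Constraints that are never active can prevent the slack-variable PI–PGD from converging. Without equalities, the exact rule that excludes this is $k_i\le\gamma k_p^2$. For the tuning $k_p=k_i=k$ of [1], it reads $k\ge1/\gamma$. With equalities, no rule involving only $(\gamma,k_p,k_i)$ excludes it.

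Remark 2 gives the lesson for design: the only linear response to inactive constraints that is always safe is zero. The anti-windup controller of [5] has this response, and by [5, Theorem 3.2] it solves the problems in Theorems 4–6.

Three questions remain open here:

1. Theorem 3 does not cover solutions on which the ReLU clips at arbitrarily late times.
2. Our counterexamples depend on the tuning, so they do not rule out gains adapted to a given problem.
3. We have not settled the case of one inequality and no equality.

## Appendix: Instrumental Result

For $\omega,\phi>0$, put

$$
\frac{\ell^2}\gamma=\frac{k_i}{\omega^2}-\frac{\phi^2\operatorname{Im}T(\mathrm i\omega)}\omega .
$$

On $\mathbb C\times\mathbb C^2$, consider

$$
\dot\eta_1=k_i-\mathrm i\Omega\eta_1,\qquad
\dot\eta_2=\mathsf A\eta_2+\mathsf B-\mathrm i\Omega\eta_2,\qquad
\Omega(\eta)=-\frac\gamma{\ell^2}\operatorname{Im}(\eta_1+\phi^2\mathsf C\eta_2). \tag{9}
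$$

The point $\eta^\star=\big(k_i/(\mathrm i\omega),\ (\mathrm i\omega I-\mathsf A)^{-1}\mathsf B\big)$ satisfies $\Omega(\eta^\star)=\omega$ and is an equilibrium. Let $J$ be the real Jacobian there.

**Lemma 3 (Stability in the rotating frame).** *For all $\gamma,k_p,k_i>0$ there are $\omega,\phi>0$ such that $\ell^2>1$ and $J$ is Hurwitz.*

*Proof.* Put $\epsilon=\phi^2$. We have $\ell^2>1$ when $\omega^2<\gamma k_i$ and $\epsilon$ is small. With $u$ denoting the variation of $\Omega$, the linearization is

$$
\dot\delta_1=-\mathrm i\omega\delta_1-\frac{k_i}\omega u,\qquad
\dot\delta_2=(\mathsf A-\mathrm i\omega I)\delta_2-\mathrm i\eta_2^\star u,\qquad
\frac{\ell^2}\gamma u=-\operatorname{Im}(\delta_1+\epsilon\mathsf C\delta_2).
$$

At $\epsilon=0$ it is block triangular. The $\delta_2$ block is Hurwitz, and the $\delta_1$ block has the simple eigenvalues $\pm\sigma_0$, where $\sigma_0=\mathrm i\sqrt2\,\omega$. It suffices to show that this pair moves left as $\epsilon$ increases.

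The transfer function from $u$ to $\operatorname{Im}\delta_1$ is $k_i/(\sigma^2+\omega^2)$. By the resolvent identity, the one from $u$ to $\mathsf C\delta_2$ is $\mathrm i\big(T(\sigma+\mathrm i\omega)-T(\mathrm i\omega)\big)/\sigma$. The one from $u$ to $\operatorname{Im}(\mathsf C\delta_2)$ is therefore $\Theta(\sigma)/\sigma$, where

$$
\Theta(\sigma)=\tfrac12\big(T(\sigma+\mathrm i\omega)+T(\sigma-\mathrm i\omega)\big)-\operatorname{Re}T(\mathrm i\omega).
$$

Thus the eigenvalue $\sigma(\epsilon)$ near $\sigma_0$ solves

$$
\frac{\ell^2}\gamma+\frac{k_i}{\sigma^2+\omega^2}+\epsilon\,\frac{\Theta(\sigma)}\sigma=0 .
$$

Differentiating at $\epsilon=0$, and using that $\ell^2$ is real and $\sigma_0$ is imaginary, gives

$$
\operatorname{Re}\sigma'(0)=-\frac{\omega^2}{4k_i}\operatorname{Re}\Theta(\sigma_0).
$$

By (5), $\operatorname{Re}T(\mathrm i\omega)=k_p\omega^4/(\gamma k_i)^2+O(\omega^6)$. Since $(\sqrt2+1)^4+(\sqrt2-1)^4=34$,

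$$
\operatorname{Re}\Theta(\sigma_0)=\frac{16k_p\omega^4}{(\gamma k_i)^2}+O(\omega^6).
$$

This is positive for small $\omega$. Fix such an $\omega$, and then take $\epsilon>0$ small. ∎
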